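# Top-Down Simplification of Classifier Ensembles with Bounded Branching is PSPACE-Complete – A Study of Decision Bireduct Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision bireduct $(X,B)$ is a rule-based classifier that uses an irreducible set $B$ of attributes and is valid on a non-extendable set $X$ of objects. Ślęzak and Stawicki suggested treating a bireduct as a new decision table, replacing it by a correct majority ensemble of smaller bireducts, and repeating. We ask how far this process can go for tables with binary attributes and two decision classes. If ensembles may have any number of members, then parity is the only obstacle: every other bireduct breaks down, within three layers, into classifiers with at most one attribute each. If ensembles have at most $m$ members, for any fixed $m\ge 3$, then deciding whether such classifiers can be reached in any number of layers is PSPACE-complete. For every fixed $\varepsilon>0$, it is even PSPACE-hard to tell whether they can be reached or some final classifier must keep at least $(1-\varepsilon)|B|$ attributes.

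**Keywords:** Decision bireducts · Classifier ensembles · Hierarchical voting · Decision model simplification · PSPACE-completeness

## 1 Introduction

One reason to replace a classifier by an ensemble is that the members can be simpler than the original. A member that is still too complicated can be replaced by an ensemble in turn. The outcome is a tree of majority votes with small classifiers in its leaves.

The theory of rough sets has a natural language for this. A decision bireduct [10, 13] records both the attributes that a classifier reads and the objects on which it is right, so it is a decision table of its own. Ślęzak and Stawicki [11] called an ensemble of bireducts correct if each object is covered by a strict majority of its members, and showed that finding the simplest correct ensemble is NP-hard. Their Fig. 1 splits a table into three bireducts and then splits each of those into three again. They point to this as a top-down construction method, with a precursor for generalized decision reducts in [9]. Their optimization problem, however, concerns a single layer of voting.

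Single votes are also the subject of the complexity results for decision committees [7] and tree ensembles [4]. For decompositions of partially defined Boolean functions according to a prescribed scheme, Boros et al. [2] identified polynomial and NP-complete cases. Logic synthesis uses decompositions through AND, OR and XOR gates [3, 6] and through majority gates [12]. Closest to our setting is a classical fact of threshold logic: parity and its negation are the only Boolean functions of $n$ variables that are not the sign of a polynomial of degree below $n$ [1, 5, 15]. This describes one step of the process. It cannot simply be iterated, because the members of an ensemble may be parities again, and a bireduct is not free to give up objects that make it complicated.

In this paper we ask which bireducts can be taken all the way down to single attributes. To our knowledge, the question has not been studied. For binary attributes and two decision classes, the answer depends on how many members an ensemble may have. With no bound, every bireduct other than a parity can be taken down in three layers (Theorem 1). With any fixed bound $m\ge3$, including the bound $m=3$ illustrated in [11], the question is PSPACE-complete (Theorem 2). For such $m$, it is also PSPACE-hard to approximate the size of the largest leaf essentially better than by leaving the bireduct as it is.

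Section 2 recalls bireducts and correct ensembles. Section 3 defines hierarchies and shows that a single split into three parts is easy to find. Section 4 deals with unbounded ensembles. Section 5 proves the main result, and Sect. 6 lists some open questions.

## 2 Decision Bireducts

A decision table $\mathbb A=(U,A\cup\{d\})$ consists of a finite set $U$ of objects, a finite set $A$ of attributes, which are functions on $U$, and a decision attribute $d$. For $X\subseteq U$ and $B\subseteq A$, a *$B$-class* of $X$ is a maximal set of objects of $X$ that agree on $B$. We write $B\Rightarrow_X d$ if $d$ is constant on every $B$-class of $X$.

**Definition 1 ([10, 13]).** A pair $(X,B)$ is a *decision bireduct* if $B\Rightarrow_X d$ and this property is lost both when $B$ is replaced by any proper subset and when $X$ is replaced by any proper superset.

A bireduct $(X,B)$ defines the table $(X,B\cup\{d\})$. The only bireduct of this table that uses all of $B$ is $(X,B)$ itself. We call its other bireducts the *parts* of $(X,B)$.

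**Definition 2 (after [11]).** A sequence of parts $(Y_1,C_1),\dots,(Y_m,C_m)$ of $(X,B)$, with repetitions allowed, is a *correct ensemble* if every $u\in X$ lies in more than $m/2$ of the sets $Y_i$.

It is convenient to describe parts by their predictions. A *labeling on* $C\subseteq B$ is a function $g$ from $X$ to decision values that is constant on $C$-classes. It is *admissible* if every $C$-class contains an object $u$ with $g(u)=d(u)$. We put $X_g=\{u\in X: g(u)=d(u)\}$.

**Lemma 1.** *Let $g$ be an admissible labeling on $C\subsetneq B$, and let $C'\subseteq C$ be inclusion-minimal with $C'\Rightarrow_{X_g}d$. Then $(X_g,C')$ is a part of $(X,B)$. Conversely, every part $(Y,C)$ has $Y=X_g$ for an admissible labeling $g$ on $C$. In particular, $Y$ contains every $C$-class of $X$ on which $d$ is constant.*

*Proof.* A set $Y\subseteq X$ is maximal with $C\Rightarrow_Y d$ exactly when it takes from each $C$-class all objects with one of the decisions occurring there. These are the sets $X_g$ for admissible $g$. Such a set is also maximal for $C'$, because $C'\Rightarrow_Y d$ implies $C\Rightarrow_Y d$. $\square$

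We say that $g$ *yields* the part $(X_g,C')$.

A table is *binary* if all attributes in $A$ take values in $\{0,1\}$ and $d$ takes values in $\{-1,+1\}$. We then speak of negative and positive objects. Admissible labelings $g_1,\dots,g_m$ on proper subsets of $B$ yield a correct ensemble if and only if
$$d(u)\,\bigl(g_1(u)+\dots+g_m(u)\bigr)>0\quad\text{for all }u\in X. \tag{1}$$

We write objects of a binary table as vectors, and $u\oplus K$ denotes $u$ with the attributes in $K$ flipped. Let $K_1,\dots,K_j$, where $j\ge1$, be disjoint nonempty sets of attributes. A *parity cube* with *directions* $K_1,\dots,K_j$ and base $z$ consists of the $2^j$ objects $z\oplus\bigcup_{i\in J}K_i$, for $J\subseteq\{1,\dots,j\}$, with decisions $(-1)^{|J|}d(z)$. A set of attributes *sees* a family of directions if it meets each of them. The next lemma is a form of the Minsky–Papert argument for parity [5].

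**Lemma 2.** *If $X$ contains a parity cube, then every correct ensemble of parts of $(X,B)$ has a member whose attribute set sees the directions of that cube.*

*Proof.* Suppose that $C$ misses a direction $K$. The cube splits into pairs $\{u,u\oplus K\}$ whose elements agree on $C$ and have opposite decisions. Hence a part $(Y,C)$ covers at most half of the cube. The members of a correct ensemble cover more than half of it on average. $\square$

## 3 Bireduct Hierarchies

We now formalize the top-down construction.

**Definition 3.** A *hierarchy* for a bireduct $(X,B)$ is a finite tree with root $(X,B)$ in which the children of every inner node form a correct ensemble of parts of that node. Its *branching* is the largest number of children of a node. Its *depth* is the largest distance from the root to a leaf.

A hierarchy is a classifier: the leaves apply their rules and each inner node takes the majority of its children. By induction, every node is right on its own set of objects, so the root is right on $X$. Attribute sets strictly decrease along each branch. This is no real restriction, since a child with all the attributes of its parent would be a copy of the parent.

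One step of the construction with three members is easy to carry out.

**Proposition 1.** *Given a bireduct of a binary table, one can find in polynomial time a correct ensemble of three of its parts, or determine that there is none.*

*Proof.* Such an ensemble gives attributes $a_1,a_2,a_3\in B$, not necessarily distinct, and labelings $g_i$ on $B\setminus\{a_i\}$ that satisfy (1). Conversely, any such labelings can be made admissible by switching the label of each class on which they are always wrong. This preserves (1), and Lemma 1 then gives an ensemble.

Try all triples $a_1,a_2,a_3$, and treat the labels of classes as Boolean variables. Condition (1) says that for each object, at least one of any two labelings is right. This is an instance of 2-SAT. $\square$

The difficulty lies in choosing a split whose parts can be split further.

## 4 Hierarchy Simplicity

The simplicity order of [11] looks first at the largest attribute set in an ensemble. We apply this criterion to the leaves.

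**Definition 4.** The *width* of a hierarchy is the largest number of attributes in a leaf. A hierarchy of width at most 1 is *atomic*.

For a binary table, let $\chi_C(u)=(-1)^{\sum_{a\in C}a(u)}$. Suppose that $|B|\ge2$ and all $2^{|B|}$ value vectors on $B$ occur in $X$. We call $(X,B)$

- a *parity* if $d=\chi_B$ or $d=-\chi_B$ on $X$;
- a *near-parity* if $d$ differs from $\chi_B$ or from $-\chi_B$ on exactly one $B$-class;
- a *conjunction* if one $B$-class has the decision opposite to that of all the others.

In the last two cases the number of positive classes is odd. Thus $d$ depends on every attribute, and $B$ is automatically irreducible.

**Theorem 1.** *Let $(X,B)$ be a bireduct of a binary table. If it is a parity, then its parts form no correct ensemble. Otherwise it has an atomic hierarchy of depth at most 3, with no bound imposed on branching. For some bireducts depth 3 is necessary.*

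The three layers consist of near-parities, conjunctions and single attributes. We find the first two by linear programming duality, as in the theory of voting polynomials [1]. The additional work is to make the voters admissible while keeping them away from parities. Irreducibility of $B$ makes this possible.

*Proof.* The first claim is Lemma 2, applied in the table $(X,B\cup\{d\})$. If $|B|\le1$, the root is already a leaf of an atomic hierarchy. So let $|B|\ge2$ and let $(X,B)$ not be a parity.

We use Ville's theorem of the alternative (see [8]). For a real matrix $M$, either $M\lambda>0$ for some $\lambda\ge0$, or $\mu^{\mathsf T}M\le0$ for some nonzero $\mu\ge0$. In the first case $\lambda$ can be chosen integral, by perturbing and scaling.

Let $\mathcal G$ be a family of admissible labelings on proper subsets of $B$ that includes all those on at most one attribute. Suppose that no sequence from $\mathcal G$ satisfies (1). Apply the theorem to the matrix with entries $d(u)g(u)$. We get a nonzero $\mu\ge0$ on $X$ such that $\psi=\mu d$ satisfies
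$$\langle\psi,g\rangle:=\sum_{u\in X}\psi(u)g(u)\le0\quad\text{for all }g\in\mathcal G. \tag{2}$$

For $C\subseteq B$ and $v\in\{0,1\}^C$, the indicator of $u|_C=v$ equals $2^{-|C|}\sum_{C'\subseteq C}\chi_{C'}(v)\chi_{C'}(u)$. Since $d$ is constant on $B$-classes, $\psi$ has a nonzero sum on one of them. Hence $\gamma=\langle\psi,\chi_C\rangle\ne0$ for some $C\subseteq B$. Choose an inclusion-minimal such $C$. Then
$$\sum_{u\in X:\ u|_C=v}\psi(u)=2^{-|C|}\gamma\,\chi_C(v)\quad\text{for all }v\in\{0,1\}^C. \tag{3}$$

Put $g_*=\operatorname{sgn}(\gamma)\chi_C$. By (3), every vector $v$ occurs in an object on which $g_*$ is right. So $g_*$ is admissible on $C$, and $\langle\psi,g_*\rangle=|\gamma|>0$. By (2) we have $|C|\ge2$. Also $C\ne B$, since otherwise $(X,B)$ would be a parity. We now derive a contradiction for two choices of $\mathcal G$.

*First layer.* Let $\mathcal G$ consist of the admissible labelings on at most one attribute and those yielding near-parities. As $B$ is irreducible, some $C$-class contains both decisions. Let $g$ be $g_*$ with the label of that class switched. Then $g$ is admissible and yields the near-parity $(X_g,C)$. By (3), $\langle\psi,g\rangle=(1-2^{1-|C|})|\gamma|>0$, contradicting (2). Hence $(X,B)$ has a correct ensemble of near-parities and parts with at most one attribute.

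*Second layer.* Now let $(X,B)$ be a near-parity, and let $p$ be an object of its exceptional class. Define $\mathcal G$ with conjunctions in place of near-parities. Let $g$ equal $g_*(p)$ on the $C$-class of $p$ and $-g_*(p)$ elsewhere. Since $C\ne B$, all the other $C$-classes contain both decisions. So $g$ is admissible and yields a conjunction. Minimality of $C$ gives $\langle\psi,\chi_\emptyset\rangle=0$, and therefore $\langle\psi,g\rangle=2^{1-|C|}|\gamma|>0$, contradicting (2). Hence every near-parity has a correct ensemble of conjunctions and parts with at most one attribute.

*Third layer.* Let $(X,B)$ be a conjunction, with $p$ in its exceptional class. We use the ensemble from the NP-hardness proof in [11]. For each $a\in B$, take the labeling that gives $d(p)$ exactly when $a(u)=a(p)$. Add $|B|-1$ copies of the constant $-d(p)$. These $2|B|-1$ labelings are admissible, and at least $|B|$ of them are right on every object.

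*Three layers can be necessary.* Let $U=\{0,1\}^4$, and let $d=\chi_{\{a_1,a_2,a_3\}}$ except at the zero vector, where the decision is reversed. Then $(U,A)$ is a bireduct and is not a parity. The objects with $a_4=1$ form a parity cube. By Lemma 2, the root of an atomic hierarchy has a child $(Y,\{a_1,a_2,a_3\})$. By Lemma 1, $Y$ contains all objects with $a_1=1$, and so it contains a parity cube with directions $\{a_2\},\{a_3\}$. This child therefore has a child with two attributes, which cannot be a leaf. $\square$

Near-parities show both the gain from layers and its cost. A near-parity on $n$ attributes contains a parity cube with $n-1$ directions. Every one-layer ensemble thus needs a member with $n-1$ attributes, whereas two layers reach width 1.

On the other hand, a labeling $g$ on a proper subset of $B$ is orthogonal to $\chi_B$ on $\{0,1\}^B$. Summing over one object from each class of a near-parity gives $\sum_u d(u)g(u)\le2$. By (1), every correct ensemble of its parts has at least $2^{n-1}$ members. So Theorem 1 fails under any fixed bound on branching.

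## 5 Main Result

**Definition 5.** For fixed $m$, the *Simplest Decision Bireduct Hierarchy Problem* $\mathrm{SDBHP}_m$ takes a decision table, one of its bireducts and an integer $k$. It asks whether the bireduct has a hierarchy of branching at most $m$ and width at most $k$.

**Theorem 2.** *For every fixed $m\ge3$, $\mathrm{SDBHP}_m$ is PSPACE-complete, even for binary tables and $k=1$. Moreover, for every fixed $\varepsilon\in(0,1)$, given a binary table for which $(U,A)$ is a bireduct, it is PSPACE-hard to distinguish between the following cases:*

1. *$(U,A)$ has an atomic hierarchy of branching at most $m$.*
2. *Every hierarchy for $(U,A)$ of branching at most $m$ has width at least $(1-\varepsilon)|A|$.*

The root alone is a hierarchy of width $|A|$. Thus, unless P = PSPACE, no polynomial-time algorithm improves on the trivial approximation ratio $|A|$ for the least width by any constant factor below 1.

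The proof views a hierarchy as a strategy in a game. One player splits a bireduct, and the other picks the part to be split next. We encode a quantified Boolean formula so that deleting an attribute makes a literal true. Small parity cubes prevent all splits that would break the rules. A legal split may also produce side branches, and these must be decomposable regardless of the formula. For this we add *reserve* attributes, which become usable only after a special *exit* attribute is deleted. The next lemma shows how they are used.

**Lemma 3.** *In a binary table, let $B\Rightarrow_X d$, let $X$ contain a positive object, and let $F\subseteq B$. Assume that*

*(i) all positive objects of $X$ are 0 on $F$;*

*(ii) for every positive $p\in X$ and every $t\in F$, some object of $X$ differs from $p$ at $t$ and agrees with it on $B\setminus\{t\}$;*

*(iii) the positive objects of $X$ lie in at most $2^{|F|}$ $B$-classes.*

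*Then for every inclusion-minimal $B'\subseteq B$ with $B'\Rightarrow_X d$, the pair $(X,B')$ has an atomic hierarchy of branching at most 3.*

*Proof.* We use induction on $|B|$. The objects provided by (ii) are negative by (i). Hence $F\subseteq B'$, and (i)–(iii) hold for $B'$ too. So we may assume that $B=B'$ and $|B|\ge2$. In particular, $X$ contains a negative object.

Suppose first that all positive objects lie in the class of one object $p$. Choose $a\in B$ and take three labelings. The first is positive exactly when $a(u)=a(p)$. The second is positive exactly when $u$ agrees with $p$ on $B\setminus\{a\}$. The third is constantly negative. They are admissible and satisfy (1). The first and third yield leaves, and the induction hypothesis applies to the second with $F=\emptyset$.

Otherwise $F\ne\emptyset$ by (iii). Choose $t\in F$, and divide the positive $B$-classes into two nonempty groups, each of size at most $2^{|F|-1}$. By (i), a $(B\setminus\{t\})$-class contains at most one positive $B$-class. By (ii), if it contains one, then it also contains a negative object.

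Let $g_0$ be positive exactly when $t(u)=0$. For $j=1,2$, let $g_j$ be positive exactly on the $(B\setminus\{t\})$-classes that contain a member of the $j$-th group. All three labelings are admissible. They satisfy (1), because

- on a positive object, $g_0$ and one of $g_1,g_2$ are right;
- on a negative object with $t=1$, $g_0$ and at least one of $g_1,g_2$ are right;
- a negative object with $t=0$ has no positive object in its $(B\setminus\{t\})$-class, so $g_1$ and $g_2$ are right.

The labeling $g_0$ yields a leaf. For $j=1,2$, the set $X_{g_j}$ contains every object of $X$ that is nonzero on $F\setminus\{t\}$. Hence (i)–(iii) hold for $X_{g_j}$, $B\setminus\{t\}$ and $F\setminus\{t\}$, and the induction hypothesis applies. $\square$

*Proof of Theorem 2.* For membership in PSPACE, with arbitrary tables, proceed recursively. Accept a node if it has at most $k$ attributes. Otherwise run through all sequences of at most $m$ pairs $(Y_i,C_i)$, and accept if one of them is a correct ensemble of parts that are all accepted. Being a part is testable in polynomial time, since it suffices to try deleting single attributes and adding single objects. The recursion has depth at most $|A|$.

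For hardness we may assume that $m$ is odd. Indeed, a correct ensemble of even size stays correct when one member is deleted. So for even $m$, the bounds $m$ and $m-1$ give the same least width.

We reduce from the PSPACE-complete problem [14] of deciding the truth of
$$\Phi=\exists x_1\forall y_1\cdots\exists x_n\forall y_n\ \varphi,$$
where $\varphi$ is in conjunctive normal form. We may assume that every clause is a set of at most three literals with no complementary pair.

**The attributes.** Fix an integer $c\ge2m+1$ with $c/(c+2)\ge1-\varepsilon$. Let $L$ be the maximum of $4n+2m-1$, the number of clauses, and a sufficiently large constant depending on $m$ and $\varepsilon$. The set $A$ consists of

- the $4n$ literals $x_i,\bar x_i,y_i,\bar y_i$;
- two sets of exits, $S=\{s_1,\dots,s_{m-1}\}$ and $R=\{r_1,\dots,r_m\}$;
- a set $F$ of $L$ reserve attributes;
- a set $I$ of $cL$ index attributes.

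Thus $|A|\le(c+2)L$ and $|I|\ge(1-\varepsilon)|A|$.

**The gadgets.** A *gadget* is a family of directions. When we give a gadget as a set of attributes, its directions are the singletons of that set. For each $\tau\subseteq A\setminus F$ with $1\le|\tau|\le m$, we create gadgets according to the one case below that applies.

- **(G1)** If $\tau$ contains a pair $\{y_j,\bar y_j\}$, take the least such $j$ and create $\tau\cup\{x_i,\bar x_i\}$ for every $i\le j$.
- **(G2)** If $\tau=S\cup\{\ell\}$ with $\ell\in\{x_i,\bar x_i\}$, create the gadget with directions $\{s_1\},\dots,\{s_{m-1}\}$ and the two-element direction $\{x_i,\bar x_i\}$.
- **(G3)** If $\tau=R$, create $R\cup\Gamma$ for every clause $\Gamma$.
- **(G4)** In all other cases, create $\tau$.

We also create the gadget $\{t\}$ for every $t\in F$, and call this type **(G5)**. Type (G1) enforces the order of quantifiers, (G2) prevents an existential variable from getting both values, and (G3) tests the clauses.

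Every singleton $\{a\}$ with $a\in A$ is a gadget. Every gadget has at most $m+3$ directions and involves at most $m$ index attributes. Exits occur only in singleton directions, and reserve attributes occur only in (G5). The number $q$ of gadgets is $O(L^{m+1})$, so our choice of $L$ ensures $2^{m+2}q\le2^L$.

**The objects.** Give the gadgets distinct $L$-bit numbers. For a gadget $G$, let $z_G$ be zero outside $I$ and contain $c$ copies of the number of $G$ on $I$. Let $Q_G$ be the parity cube with directions $G$ and positive base $z_G$, and let $P_G$ be its positive half. For all $p\in P_G$, $e\in S\cup R$ and $t\in F$, add a negative *companion* $p\oplus\{e,t\}$.

The set $U$ consists of all cubes and companions, and it can be built in polynomial time. It has at most $2^L$ positive objects. They are all zero on $F$, while every companion is nonzero on $F$. Objects created for different gadgets differ on $I$, because their bases differ in at least $2m+1$ index attributes.

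The following property will be used in both directions of the reduction.

$(*)$ *If $B\supseteq I\cup S\cup R$ sees $G$, then no object of $Q_G$ agrees on $B$ with an object of $U$ having the opposite decision.*

Since $I\subseteq B$, only objects created for $G$ matter. Two objects of $Q_G$ differ on a whole direction, which $B$ meets. It remains to compare $p'\in P_G$ with a companion $p\oplus\{e,t\}$. If $\{e\}$ is not a direction of $G$, they differ at $e$. Otherwise $G$ is not of type (G5), and $p\oplus\{e\}$ is a negative object of $Q_G$. This object differs from $p'$ at an attribute of $B\setminus F$, and so does the companion. This proves $(*)$.

For $B\supseteq I\cup S\cup R$, let $X_B$ consist of all negative objects and all sets $P_G$ such that $B$ sees $G$. By $(*)$ we have $B\Rightarrow_{X_B}d$, and the singleton gadgets make $B$ irreducible for $X_B$. In particular, $(U,A)=(X_A,A)$ is a bireduct.

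**If $\Phi$ is true, case 1 holds.** We write $B-a$ for $B\setminus\{a\}$. Let $B$ be obtained from $A$ by deleting only literals. We use two kinds of parts of $(X_B,B)$.

For a literal $\ell\in B$, the *literal part* is $(X_{B-\ell},B-\ell)$. To see that it is a part, only non-extendability remains to be checked. An omitted object $p$ lies in some $P_G$ such that $B-\ell$ misses a direction $K$ of $G$. It cannot be added, because it agrees on $B-\ell$ with the negative object $p\oplus K$.

For an exit $e$, let $\mathcal W$ be any family of gadgets that are seen by $B$ and have the direction $\{e\}$. Consider $p\in P_G$, where $B$ sees $G$. The $(B-e)$-class of $p$ in $X_B$ lies in $Q_G$, because $I\cup F\subseteq B-e$. So this class is $\{p,p\oplus\{e\}\}$ if $\{e\}$ is a direction of $G$, and $\{p\}$ otherwise.

Label such a class positive if $B-e$ sees $G$ or $G\in\mathcal W$, and label all other classes negative. This labeling $g$ is admissible. We call a part that it yields an *exit part* for $e$ and $\mathcal W$. For a gadget $G$ seen by $B$, it covers

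- all of $Q_G$, if $B-e$ sees $G$;
- the positive half of $Q_G$, if $G\in\mathcal W$;
- the negative half of $Q_G$, otherwise.

It also covers every object of $X_B$ outside these cubes. Lemma 3 applies to $X_g$, $B-e$ and $F$: the gadgets (G5) provide positive objects, and the companions $p\oplus\{e,t\}$ provide (ii). Hence *every exit part has an atomic hierarchy of branching at most 3.*

Now let $\tau\subseteq B$ be either $R$ or $S\cup\{\ell\}$ for a literal $\ell$. Call $\tau$ *available* if every gadget seen by $B$ is seen by $B-a$ for some $a\in\tau$. In this case we form an ensemble of $m$ parts, one for each element of $\tau$, as follows.

For each gadget $G$ seen by $B$, let $\kappa\le m-1$ be the number of $a\in\tau$ such that $B-a$ does not see $G$. At most one of these attributes is a literal. So we can choose $\lfloor\kappa/2\rfloor$ exits among them and put $G$ into their families $\mathcal W$. A negative object of $Q_G$ is then missed by $\lfloor\kappa/2\rfloor$ parts, and a positive one by $\lceil\kappa/2\rceil$ parts. Both numbers are at most $(m-1)/2$, since $m$ is odd. The remaining objects of $X_B$ are covered by all parts. Thus the ensemble is correct.

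Fix a winning strategy of the existential player. Start with $B=A$, and regard deleted literals as true. For $i=1,\dots,n$, perform two steps on every current branch.

*Existential step.* Let $\ell\in\{x_i,\bar x_i\}$ be the literal that the strategy makes true. We claim that $\tau=S\cup\{\ell\}$ is available. A gadget violating this would involve every element of $\tau$. Gadgets of type (G1) involve at most $m-2$ exits, and those of types (G3) and (G5) avoid $S$. A gadget of type (G4) would have to equal $\tau$, but $\tau$ falls under (G2). Finally, the gadget of type (G2) that involves $\ell$ is still seen by $B-\ell$, through the complementary literal. We attach the ensemble for $\tau$, complete its exit parts by Lemma 3, and continue at its literal part with $B:=B-\ell$.

*Universal step.* Attach the literal parts for $y_i$ and $\bar y_i$, and the leaf yielded by the constantly positive labeling. Negative objects are covered by both literal parts. A gadget involving both $y_i$ and $\bar y_i$ is of type (G1). It has directions $\{x_{i'}\}$ and $\{\bar x_{i'}\}$ for some $i'\le i$, so $B$ does not see it. Hence every positive object of $X_B$ is covered by a literal part as well as by the constant. The ensemble is correct, and we continue at both literal parts.

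After $n$ rounds, every clause contains a deleted literal, so $B$ sees no gadget of type (G3). No other gadget involves all of $R$. Thus $R$ is available, and its ensemble consists of exit parts only. This completes an atomic hierarchy of branching at most $m$.

**If $\Phi$ is false, case 2 holds.** Fix a winning strategy of the universal player. It determines each $y_j$ from $x_1,\dots,x_j$ so that $\varphi$ is always false.

Say that $x_i$ is *set* in $B$ if exactly one of its two literals is missing from $B$, and regard that literal as true. A literal of $y_j$ is *prescribed* in $B$ if $x_1,\dots,x_j$ are all set in $B$ and the strategy makes that literal true. In any hierarchy for $(U,A)$ of branching at most $m$, call a node $(X,B)$ *resistant* if

- (a) $B\supseteq I\cup S\cup R$, and $B$ meets every pair $\{x_i,\bar x_i\}$;
- (b) every universal literal missing from $B$ is prescribed in $B$;
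- (c) $X\supseteq Q_G$ for every gadget $G$ seen by $B$.

The root is resistant. We show that every resistant inner node $(X,B)$ has a resistant child.

Suppose that a child $(Y_h,B_h)$ satisfies (a), and that all universal literals in $B\setminus B_h$ are prescribed in $B$. Variables set in $B$ keep their values in $B_h$, so the child satisfies (b). If $B_h$ sees $G$, then so does $B$, and hence $Q_G\subseteq X$. By $(*)$ and Lemma 1, $Q_G\subseteq Y_h$. So the child is resistant.

Consequently, if no child is resistant, then for each child we can choose $a_h\in B\setminus B_h$ that is

- an element of $I\cup S\cup R$, or
- a universal literal not prescribed in $B$, or
- an existential literal such that $B_h$ contains neither it nor its complement.

Let $\tau$ be the set of chosen attributes. Then $\tau\subseteq B\setminus F$ and $1\le|\tau|\le m$. In each of the four cases of the construction, we find a gadget $G$ that is seen by $B$ and by no $B_h$.

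- In case (G1), let $j$ be least with $y_j,\bar y_j\in\tau$. Neither literal is prescribed in $B$, so some $x_i$ with $i\le j$ is not set. By (a), both of its literals are in $B$. Take $G=\tau\cup\{x_i,\bar x_i\}$.
- In case (G2), take the gadget created for $\tau=S\cup\{\ell\}$. A child with $a_h\in S$ misses the direction $\{a_h\}$. A child with $a_h=\ell$ misses the two-element direction.
- In case (G3), give arbitrary values to the existential variables that are not set, and let the strategy determine the universal ones. By (a) and (b), all literals missing from $B$ are true under this assignment. Some clause $\Gamma$ is false, so $\Gamma\subseteq B$. Take $G=R\cup\Gamma$.
- In case (G4), take $G=\tau$.

By (c), $X$ contains $Q_G$, which contradicts Lemma 2. Hence there is a resistant child, and by descending we reach a resistant leaf. This leaf contains $I$, so the width is at least $|I|\ge(1-\varepsilon)|A|$. As $|I|>1$, the hierarchy is in particular not atomic. $\square$

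## 6 Conclusions

We determined how far the top-down construction suggested in [11] can go on tables with binary attributes and two decision classes. With unbounded ensembles, every bireduct except a parity reaches single attributes in three layers, and three is optimal. With ensembles of at most $m$ members, for fixed $m\ge3$, reaching single attributes is PSPACE-complete to decide, and the least width is essentially inapproximable. This holds already for $m=3$, where each individual split can be found in polynomial time.

Theorem 2 extends to tables with more attribute values or more decision classes, since they include the binary ones. The proof of Theorem 1 does not, and it is open which bireducts of such tables have atomic hierarchies under unbounded branching. It is also open how fast the permitted branching must grow with the size of the table before the problem stops being PSPACE-hard.
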